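# Exact secret key rate of lossy two-mode squeezed states under Gaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much secret key Gaussian measurements can extract from a two-mode squeezed vacuum whose second half has reached Bob through a pure loss channel, when the eavesdropper holds a quantum purification. One closed formula gives the asymptotic rate, at every squeezing and transmissivity, in two settings. In the first, only Bob communicates, and both parties use arbitrary adaptive Gaussian operations. In the second, two-way communication is unlimited, and Bob makes a Gaussian measurement that is fixed in advance but may act jointly on all copies. In both, homodyne detection with reverse reconciliation is optimal. Whenever the state is mixed and entangled, the rate lies strictly below both the Rényi-2 Gaussian entanglement of formation and the unrestricted distillable key. Our converse also gives the two-way key capacity of Gaussian sources that satisfy a sign condition, including an open set of non-degraded classical sources.

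## I. Introduction

In a typical continuous variable key distribution protocol, Alice and Bob make Gaussian measurements on Gaussian states and then discuss the results in public. The standard form of this discussion is reverse reconciliation, in which the key is extracted from Bob's data and only Bob speaks [1–3]. Postselection and advantage distillation use both directions, and can produce key where one-way methods fail [4–6]. Joint measurements on many modes offer further freedom. It is natural to ask what rate can be reached when all of these are allowed.

Lami, Mišta and Adesso [7] formalised this question. They bounded the key by the Rényi-2 Gaussian entanglement of formation $E^G_{F,2}$, both for one-way Gaussian protocols and for two-way protocols that start with Gaussian measurements. Their bound is tight for pure states, and they suggested that it might be the two-way rate in general. Their main example was a two-mode squeezed vacuum subjected to loss. There they proved that Gaussian operations are suboptimal if the squeezing is below about 4.22 dB or the transmissivity is high. At 10 dB, their argument needs a transmissivity above 0.912.

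With unrestricted operations, the key of these states is now known. The infinite squeezing limit was settled in [8], and the reverse coherent information [9] was recently shown to be optimal at finite squeezing [10, 11]. Other recent work optimises one party's Gaussian measurement while the other party is unrestricted [12]. To our knowledge, no exact rate with both parties Gaussian was known for these mixed states.

In this paper we compute it. Let $a\ge1$ be the local quadrature variance of the squeezed state in vacuum units, and let $\lambda$ be the transmissivity. Bob's and Eve's variances are

$$b=\lambda a+1-\lambda,\qquad z=(1-\lambda)a+\lambda .$$

The rate is

$$K_*(a,\lambda)=\frac12\log_2\frac{ab}{z}-h(z)+h\!\left(\sqrt{\frac{az}{b}}\right),\tag{1}$$

where $h(\nu)=\frac{\nu+1}{2}\log_2\frac{\nu+1}{2}-\frac{\nu-1}{2}\log_2\frac{\nu-1}{2}$. This is the known rate of homodyne detection with reverse reconciliation [3]. Our contribution is the converse.

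After the preliminaries in Sections II and III, we prove in Section IV that (1) is optimal among all one-way Gaussian protocols from Bob to Alice (Theorem 4). Our main result is that it stays optimal under unlimited two-way communication, for every fixed joint Gaussian measurement of Bob and every adaptive Gaussian strategy of Alice (Theorem 5). Section V treats general Gaussian sources under a sign condition (Theorem 6), and Section VI gives applications. We do not settle the two-way problem when Bob's measurement settings are adaptive or secret.

Bounds that only weaken Eve by Gaussian processing cannot reach (1): the Gaussian intrinsic entanglement of these states equals $E^G_{F,2}$ [7]. We first give her an additional system, pay for it, and only then weaken her. This strategy is that of the classical bound of Gohari and Anantharam [13], which refines an idea of Renner and Wolf [14]; see [15] for quantum eavesdroppers. Tuning an auxiliary output to make a converse tight is also familiar from Gaussian wiretap channels [16]. The new ingredient is the choice of system. It is a displaced twin of Eve's own conditional state, which a beam splitter merges with her mode.

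## II. Continuous variable basics

### A. Gaussian states

We scale the quadratures so that $[x,p]=2i$. The quantum covariance matrix (QCM) of a Gaussian state is then the covariance matrix of its Wigner function, and the vacuum has the identity as its QCM. We call a random vector distributed according to the Wigner function the *Wigner variable* of the state. See [17] for background.

If a QCM $V$ has symplectic eigenvalues $\nu_j\geq1$, its Rényi-2 and von Neumann entropies are

$$M(V)=\tfrac12\log_2\det V=\sum_j\log_2\nu_j,\qquad \sum_j h(\nu_j)=M(V)+\delta(V).$$

Here $\delta(V)=\sum_j\delta(\nu_j)$ and $\delta(\nu)=h(\nu)-\log_2\nu$. The function $\delta$ is strictly increasing, because

$$(\ln2)\,\delta'(\nu)=\operatorname{artanh}(1/\nu)-1/\nu>0 .\tag{2}$$

We write $H$ for von Neumann, Shannon and differential entropies alike. Mutual informations are defined through the relative entropy. We use the chain rule and data processing for hybrid and infinite-dimensional systems [18].

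### B. Gaussian measurements

The outcome of a Gaussian measurement with *seed* $\Gamma$, a QCM, is distributed as the Wigner variable plus independent noise of covariance $\Gamma$. Homodyne detection is a limiting case. A *Gaussian measurement protocol* [7] is a finite sequence of vacuum preparations, Gaussian unitaries and Gaussian measurements. Each step may depend on all classical data available at that time. We need two standard facts.

**(G1)** On a Gaussian input, such a protocol can be simulated by classical processing of the Wigner variable $W$ [7]. Equivalently, the Weyl symbol of each of its effects is the probability that the simulation, given $W=w$, produces the corresponding outcome.

**(G2)** A mixed seed amounts to a pure seed followed by classical noise, and leftover modes can be heterodyned. Every protocol can therefore be refined so that each effect is proportional to a pure Gaussian state. The QCM of that state may depend on the outcome.

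### C. Lossy two-mode squeezed states

Let $V_{a,\lambda}$ be the QCM of Alice's and Bob's state. It is purified by the lost mode $E$. Put $c=\sqrt{\lambda(1-\lambda)}\,(a-1)$, so that

$$bz-c^2=a .\tag{3}$$

The $x$ and $p$ Wigner variables are independent. For $q\in\{x,p\}$ and $W=(x_A,p_A)$,

$$\operatorname{Cov}(q_B,q_E)=\begin{pmatrix}b&c\\c&z\end{pmatrix},\qquad \operatorname{Cov}(q_B,q_E\,|\,W)=\frac1a\begin{pmatrix}z&-c\\-c&b\end{pmatrix}.\tag{4}$$

Indeed, the channel input has variance $a$, which drops to $1/a$ given $W$, and it is mixed with the vacuum.

Joint measurements by Bob reduce to single-mode ones. By the Bloch–Messiah decomposition [17], a passive unitary on $B^n$ brings any pure seed to the form

$$\bigoplus_{i=1}^n\operatorname{diag}(t_i,1/t_i),\qquad 0<t_i\le1 .\tag{5}$$

The $n$-copy pure state is invariant when a passive unitary acts on both $B^n$ and $E^n$ and its complex conjugate acts on $A^n$. Hence Bob's pure seed has the form (5), up to Gaussian unitaries on $A^n$ and $E^n$.

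We set $\nu_0=\sqrt{az/b}$, so that

$$K_*(a,\lambda)=\log_2a-h(z)+\delta(\nu_0).\tag{6}$$

**Lemma 1.** *Let Bob measure one copy with seed $\operatorname{diag}(t,1/t)$, $0<t\le1$, obtaining $Y=(Y_x,Y_p)$. Define*

$$\begin{aligned}
m_x&=\frac{cY_x}{b+t},&\sigma_x&=\frac{a+zt}{b+t},&\theta_x&=\frac{b+t}{z+at},\\
m_p&=\frac{ctY_p}{1+bt},&\sigma_p&=\frac{z+at}{1+bt},&\theta_p&=\frac{1+bt}{a+zt},
\end{aligned}$$

*and $\nu=\sqrt{\sigma_x\sigma_p}=1/\sqrt{\theta_x\theta_p}$. Then:*

*(i) Given $Y$, the quadrature $q_E$ has mean $m_q$ and variance $\sigma_q$. In particular $\nu\ge1$.*

*(ii) Given $(W,Y)$, it has variance $\sigma_q/\nu^2$. Its mean is $-\theta_qm_q$ plus a linear function of $W$.*

*(iii) $I(W:Y)-I(Y:E)=\log_2a-h(z)+\delta(\nu)$.*

*(iv) $\theta_p\le\theta_x$, and*

$$\nu^2\left[1+\Big(1-\frac{\theta_p}{\theta_x}\Big)\frac{\mathbb E\,m_p^2}{\sigma_p}\right]\le\nu_0^2 .\tag{7}$$

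The calculation is in Appendix A. The change of sign between (i) and (ii) drives the two-way converse: Bob's and Eve's quadratures are correlated, but become anticorrelated once Alice's are known.

## III. Gaussian secret key distillation protocols

### A. Distillable secret key

Alice and Bob share $n$ copies of a known Gaussian state. Eve holds a purification $E^n$ and sees the public transcript $T$. Local randomness and classical processing are unrestricted. Bob outputs a key $S$ and Alice a key $S'$, each of $\lceil nR\rceil$ bits.

The rate $R$ is *achievable* if the state of $SS'TE^n$ approaches, in trace norm, one in which $S=S'$ is uniform and independent of $TE^n$. Fano's inequality and the continuity of the conditional entropy [19] then give

$$R\le\liminf_{n\to\infty}\frac1n\big[H(S|TE^n)-H(S|S')\big].\tag{8}$$

**Definition 2.** We consider the suprema of achievable rates for three classes of protocols.

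- $K^G_\leftarrow$: Bob runs any Gaussian measurement protocol and sends a message. Alice then runs any Gaussian measurement protocol, which may depend on the message.
- $K^{G,M}_\leftrightarrow$: each party makes a Gaussian measurement with a fixed seed, jointly on all of their modes. Unlimited two-way discussion follows.
- $K^{G,B}_\leftrightarrow$: Bob measures as in the previous class. Alice may interleave any Gaussian measurement protocols with the two-way discussion, and may keep her settings secret.

The first two are the 1-GLOPC and GLMPC rates of [7]. Clearly $K^{G,M}_\leftrightarrow\le K^{G,B}_\leftrightarrow$.

For $V_{a,\lambda}$, all three are at least $K_*(a,\lambda)$. To see this, let both parties homodyne $x$, bin the outcomes, and run the Devetak–Winter protocol from Bob to Alice [20, 3]. As the bins shrink, this achieves

$$I(x_A:x_B)-I(x_B:E)=\tfrac12\log_2\frac{b}{z/a}-\big[h(z)-h(\nu_0)\big]=K_*(a,\lambda).\tag{9}$$

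By continuity, finitely squeezed seeds approach the same rate.

### B. A converse bound

The next lemma adapts the bound of [13] to a quantum eavesdropper and to an Alice who has not yet measured.

**Lemma 3.** *Let Bob hold a classical variable $Y$ and Eve a system $E$. Let Alice hold either a classical variable $W$, or modes with Wigner variable $W$ whose state given $Y$ is Gaussian. In the second case she is restricted to Gaussian measurement protocols.*

*Let $F$ be a system prepared from $Y$ alone, and let $J$ be obtained from $EF$ by a channel. Assume that $I(W:Y)$ and $I(Y:EF)$ are finite, and that:*

**(M)** *conditioned on $(W,Y)=(w,y)$, the Wigner function of $J$ is that of a physical state $\tau_w$ that does not depend on $y$.*

*Then every two-way protocol satisfies*

$$\begin{aligned}H(S|TE)-H(S|S')&\le I(W:Y|J)+I(Y:F|E)\\&=I(W:Y)-I(Y:E)+\Delta,\end{aligned}\tag{10}$$

*where $\Delta=I(Y:EF)-I(Y:J)$.*

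The systems $E$, $F$ and $J$ may have classical parts, whose Wigner function is their probability distribution. When $W$ is classical, physicality in (M) is automatic. When $W$ is a Wigner variable it has to be checked, since conditioning on both of Alice's quadratures can violate the uncertainty relation.

*Proof.* We have

$$\begin{aligned}H(S|TE)&=H(S|TEF)+I(F:STE)-I(F:TE)\\&\overset{1}{\le}H(S|TJ)+I(F:YE)-I(F:E)\\&\overset{2}{\le}H(S|S')+I(S:S'|TJ)+I(Y:F|E).\end{aligned}$$

In 1 we used data processing on each term, together with the fact that $F$ is independent of $STE$ given $Y$. In 2 we used $H(S|S'TJ)\le H(S|S')$.

Now consider the following simulation. Alice receives the classical variable $W$, Bob receives $Y$, and $J$ is prepared in the state $\tau_W$. Alice simulates her measurements as in (G1).

This reproduces the true joint state of $SS'TJ$. Indeed, once $Y=y$ and Bob's randomness are fixed, the whole interaction is a Gaussian measurement protocol on Alice's modes. Let $P(o|w)$ be the Weyl symbol of its outcome $o$. By (M), the unnormalised state left on $J$ is $\int P(o|w)\,p(w|y)\,\tau_w\,dw$, as in the simulation.

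Let $R_A,R_B$ be all the private randomness used in the simulation. Each message is a function of the sender's variables and the earlier messages. Conditioning on it therefore cannot increase the mutual information between the parties [4], and

$$I(S:S'|TJ)\le I(WR_A:YR_B|TJ)\le I(W:Y|J).$$

This proves the inequality in (10). The equality holds because (M) gives $I(W:Y|J)=I(W:Y)-I(Y:J)$. ∎

The quantity $I(W:Y)-I(Y:E)$ has the form of a reverse reconciliation rate. So we look for a $J$ that satisfies (M) while retaining as much as possible of what $EF$ knows about $Y$.

## IV. Exact rates of Gaussian secret key distillation

### A. One-way public communication

We start with the one-way problem, where part of the argument applies to any number of modes.

**Theorem 4.** *Let $V_{AB}$ be a QCM with a Gaussian purification whose $BE$ marginal is separable. Then*

$$K^G_\leftarrow(V_{AB})\le M(V_A)-M(V_{AB}).\tag{11}$$

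*Moreover, for all $a\ge1$ and $0\le\lambda\le1$,*

$$K^G_\leftarrow(V_{a,\lambda})=K_*(a,\lambda).\tag{12}$$

*Proof.* We first show that a system $E'$ with $\rho_{BE'}=\rho_{BE}$ can be prepared from Alice's Wigner variable $W$.

By separability, $V_{BE}\ge\gamma=\gamma_B\oplus\gamma_E$ for some pure QCMs $\gamma_B,\gamma_E$ [21]. Every pure QCM satisfies $\gamma^{-1}=\Omega\gamma\Omega^\intercal$, where $\Omega$ is the symplectic form. Applying this identity to the global state and to $\gamma$ gives

$$\operatorname{Cov}(W_{BE}|W)=\Omega V_{BE}^{-1}\Omega^\intercal\le\gamma\le V_{BE}.$$

So $\mathbb E[W_{BE}|W]$ has covariance at least $V_{BE}-\gamma$. Split it into two independent Gaussian vectors, the first of which, $\xi$, has covariance $V_{BE}-\gamma$. This $\xi$ can be sampled from $W$. Given $\xi$, the variable $W_{BE}$ has mean $\xi$ and covariance $\gamma_B\oplus\gamma_E$. It thus suffices to prepare $E'$ with mean $\xi_E$ and QCM $\gamma_E$.

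Now take $n$ copies, suppressing the superscripts. Refine Bob's protocol as in (G2), and let $Y$ be his complete record, including his randomness. Then

$$\begin{aligned}H(S|TE)-H(S|S')&\overset{1}{\le}H(S|TE')-H(S|TW)\\&\overset{2}{=}I(S:W|TE')\\&\overset{3}{\le}I(Y:W|E')\\&=I(Y:W)-I(Y:E).\end{aligned}$$

In 1 we used (G1) for Alice. In 2 we used that $E'$ is prepared from $W$. In 3 we used that $S$ and $T$ are functions of $Y$.

Given $Y$, the state of $AE$ is pure and Gaussian, so $M(V_{A|Y})=M(V_{E|Y})$. The entropy of a Gaussian Wigner function is $M$ plus a constant. Hence

$$I(Y:W)-I(Y:E)=n\big[M(V_A)-M(V_E)-\delta(V_E)\big]+\mathbb E\,\delta(V_{E|Y}).\tag{13}$$

We have $V_{E|Y}\le V_E^{\oplus n}$, and ordered symplectic eigenvalues are monotone [22]. Thus $\delta(V_{E|Y})\le n\delta(V_E)$. Since $M(V_E)=M(V_{AB})$, (8) yields (11).

For $V_{a,\lambda}$, the matrix $V_{BE}$ has eigenvalues $a$ and $1$, so the $BE$ marginal is separable. On each branch of Bob's protocol, the reduction (5) and Lemma 1(i),(iv) show that every symplectic eigenvalue of $V_{E|Y}$ is at most $\nu_0$. By (6), the right-hand side of (13) is at most $nK_*(a,\lambda)$. Together with (9), this proves (12). ∎

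### B. Two-way public communication

The preceding argument replaces $E$ by a system with the same correlations with Bob. This is not allowed once Alice speaks, because Eve is also correlated with her. The answer is nevertheless the same.

**Theorem 5.** *For all $a\ge1$ and $0\le\lambda\le1$,*

$$K^{G,M}_\leftrightarrow(V_{a,\lambda})=K^{G,B}_\leftrightarrow(V_{a,\lambda})=K_*(a,\lambda).\tag{14}$$

The idea is clearest when Bob homodynes $x$. Given $Y$, Eve's mode is displaced by $m_x$. Give her a twin mode with the same covariance, displaced by $\sqrt{\theta_x}\,m_x$. A beam splitter moves both displacements into one mode and loses no information about $Y$. Given $W$ as well, the $Y$-dependent parts of the two displacements are $-\theta_xm_x$ and $\sqrt{\theta_x}\,m_x$, and the same beam splitter cancels them. Hence (M) holds with $\Delta=0$.

For a general seed, the two quadratures call for different beam splitters. We correct the mismatch with a classical variable, and (7) absorbs the resulting loss.

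*Proof.* By (9), only the upper bound on $K^{G,B}_\leftrightarrow$ is needed. We may assume that Bob's seed is pure and of the form (5). The accompanying unitary on $A^n$ becomes part of Alice's protocol, and the one on $E^n$ is immaterial.

The state of $A^nY^nE^n$ is now a product over the copies. We construct $F$ and $J$ copy by copy, so the right-hand side of (10) is additive. It suffices to bound it by $K_*$ for one copy and every $t\in(0,1]$. We use the notation of Lemma 1, with $\theta=\theta_x$ and $\phi=\theta_p$. Recall that $\phi\le\theta$ and $\theta\phi=\nu^{-2}\le1$.

*Step 1: construction.* Put $g=\sqrt{\phi(1-\phi/\theta)}$. Given $Y$, prepare $F=F_1F_2$ as two independent systems:

- a mode $F_1$ with QCM $\operatorname{diag}(\sigma_x,\sigma_p)$ and mean $\big(\sqrt\theta\,m_x,\ \phi\,m_p/\sqrt\theta\big)$;
- a real Gaussian variable $F_2$ with variance $\sigma_p$ and mean $g\,m_p$.

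Write $\mathbf x=(x_E,x_{F_1})$ and $\mathbf p=(p_E,p_{F_1},F_2)$, and define

$$u=\big(1,\ \phi/\sqrt\theta,\ g\big),\qquad u'=\big(-\phi,\ \phi/\sqrt\theta,\ g\big).$$

By Lemma 1, the conditional laws are as follows.

| Variable | $Y$-dependent part of the mean | Covariance |
|---|---|---|
| $\mathbf x$ given $Y$ | $m_x\,(1,\sqrt\theta)$ | $\sigma_x\operatorname{diag}(1,1)$ |
| $\mathbf x$ given $W,Y$ | $m_x\,(-\theta,\sqrt\theta)$ | $\sigma_x\operatorname{diag}(\theta\phi,1)$ |
| $\mathbf p$ given $Y$ | $m_p\,u$ | $\sigma_p\operatorname{diag}(1,1,1)$ |
| $\mathbf p$ given $W,Y$ | $m_p\,u'$ | $\sigma_p\operatorname{diag}(\theta\phi,1,1)$ |

Mix $E$ and $F_1$ on a beam splitter to obtain the modes

$$J_1=\frac{E+\sqrt\theta\,F_1}{\sqrt{1+\theta}},\qquad L=\frac{\sqrt\theta\,E-F_1}{\sqrt{1+\theta}} .$$

Thus $p_{J_1}=j\cdot\mathbf p$ with $j=(1,\sqrt\theta,0)/\sqrt{1+\theta}$. Our choices ensure that

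$$j\cdot u'=0,\qquad u\cdot u'=-\phi+\phi^2/\theta+g^2=0 .\tag{15}$$

Let $k$ be a unit vector orthogonal to $j$ and $u'$. Since $k\perp j$, the variable $J_2=k\cdot\mathbf p$ is a linear combination of $p_L$ and $F_2$. Eve can therefore obtain it by homodyning $L$. She keeps $J=J_1J_2$ and discards everything else.

*Step 2: condition (M).* We have $(1,\sqrt\theta)\perp(-\theta,\sqrt\theta)$ and $j,k\perp u'$. By the table, the law of $(x_{J_1},p_{J_1},J_2)$ given $(W,Y)$ does not depend on $Y$. It describes a physical hybrid state provided that

$$\operatorname{Var}(x_{J_1}|W)\,\operatorname{Var}(p_{J_1}|W,J_2)\ge1 .\tag{16}$$

Put $\beta=1-\theta\phi\ge0$. The second row of the table gives

$$\operatorname{Var}(x_{J_1}|W)=\sigma_x\theta\,\frac{1+\phi}{1+\theta}=\sigma_x\theta\left[\phi+\frac{\beta}{1+\theta}\right].\tag{17}$$

The pair $(p_{J_1},J_2)$ is the projection of $\mathbf p$ onto the plane orthogonal to $u'$. Its conditional covariance is $\sigma_p(\mathbb 1-\beta vv^\intercal)$, where $v$ is the projection of $(1,0,0)$ onto that plane. From $|u'|^2=\phi(1+\phi)$ we get $|v|^2=1/(1+\phi)$. Also $(v\cdot j)^2=1/(1+\theta)$.

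A conditional variance is the reciprocal of a diagonal entry of the inverse covariance matrix. Using $1/\sigma_p=\sigma_x\theta\phi$, we find

$$\frac1{\operatorname{Var}(p_{J_1}|W,J_2)}=\frac1{\sigma_p}\left[1+\frac{\beta\,(v\cdot j)^2}{1-\beta|v|^2}\right]=\sigma_x\theta\left[\phi+\frac{\beta}{1+\theta}\cdot\frac{1+\phi}{1+\theta}\right].$$

Since $\phi\le\theta$, this is at most (17). Hence (16) holds.

*Step 3: the loss $\Delta$.* Consider the component of $\mathbf p$ along $u'$. By (15) and the third row of the table, its mean given $Y$ is zero and it is conditionally uncorrelated with $J$. It is therefore independent of $YJ$. Together with $J_2$ it determines $(p_L,F_2)$. Writing $Q=J_1F_2$, we obtain

$$I(Y:J)=I(Y:p_LQ),\qquad I(Y:EF)=I(Y:LQ).$$

Given $Y$, the modes $E$ and $F_1$ are independent and have equal QCMs. So $L$ and $Q$ are in a product state given $Y$, and

$$I(Y:LQ)=I(Y:L)+I(Y:Q)-I(L:Q).$$

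The same identity holds with $p_L$ in place of $L$. Since $I(L:Q)\ge I(p_L:Q)$,

$$\Delta\le I(Y:L)-I(Y:p_L).\tag{18}$$

Given $Y$, the mode $L$ has QCM $\operatorname{diag}(\sigma_x,\sigma_p)$ and mean $\big(0,\ (\theta-\phi)m_p/\sqrt{\theta(1+\theta)}\big)$. Its unconditional symplectic eigenvalue $\nu_L$ therefore satisfies

$$\nu_L^2=\nu^2\left[1+\frac{\theta-\phi}{1+\theta}\Big(1-\frac\phi\theta\Big)\frac{\mathbb E\,m_p^2}{\sigma_p}\right]\le\nu_0^2,$$

where the inequality follows from (7). Moreover, $I(Y:L)=h(\nu_L)-h(\nu)$ and $I(Y:p_L)=\log_2(\nu_L/\nu)$. Hence (18) and (2) give

$$\Delta\le\delta(\nu_L)-\delta(\nu)\le\delta(\nu_0)-\delta(\nu).$$

*Step 4: conclusion.* By Lemma 1(iii) and (6),

$$I(W:Y)-I(Y:E)+\Delta\le\log_2a-h(z)+\delta(\nu_0)=K_*(a,\lambda).$$

Summing over the copies and applying Lemma 3 and (8) proves (14). ∎

The proof uses Alice's Gaussianity only through (G1). It therefore also covers any strategy of hers whose effects have nonnegative Weyl symbols that are generated by classical processing of $W$.

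## V. Optimality of reverse reconciliation for Gaussian sources

The same construction applies to general data from fixed measurements. A *Gaussian source* consists of classical vectors $X$ and $Y$, held by Alice and Bob, and a classical or bosonic system $E$, with a centred Gaussian joint Wigner function. We assume that the covariance matrices of $(X,Y)$ and of $(Y,W_E)$ are nonsingular. Write

$$\mathbb E[W_E|Y]=DY,\qquad \mathbb E[W_E|X,Y]=CX+D'Y,\qquad \Sigma=\operatorname{Cov}(W_E|Y).$$

For classical Gaussian sources the one-way problem is understood [23]. The textbook two-way solutions require a Markov chain among the three variables [4, 24]. We need no such chain.

**Theorem 6.** *Suppose that a Gaussian source satisfies one of the following conditions:*

*(i) $E$ is bosonic and $D'=-\theta D$ for some $\theta\ge0$;*

*(ii) $E$ is classical and $\Pi=-D^\intercal\Sigma^{-1}D'$ is symmetric and positive semidefinite.*

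*Then its secret key capacity under unlimited two-way public communication is $I(X:Y)-I(Y:E)$.*

*Proof.* The rate is achievable with one-way communication [4, 20, 24]. By Lemma 3 with $W=X$, it suffices to satisfy (M) with $\Delta=0$.

(i) Given $Y$, prepare $F$ in the Gaussian state with QCM $\Sigma$ and mean $\sqrt\theta\,DY$. Mode-by-mode beam splitters produce

$$J=\frac{E+\sqrt\theta F}{\sqrt{1+\theta}},\qquad L=\frac{\sqrt\theta E-F}{\sqrt{1+\theta}}.$$

Given $Y$, these are in a product state and $L$ has mean zero. So $\Delta=0$. Given $(X,Y)$, the mean of $J$ is $CX/\sqrt{1+\theta}$ and its covariance is constant. So (M) holds.

(ii) Given $Y$, let $F$ be a Gaussian vector with mean $\Pi Y$ and covariance $\Pi$. Set $J=D^\intercal\Sigma^{-1}E+F$. The log-likelihood ratio of $Y=y$ against $Y=0$, computed from $(E,F)$, is

$$y^\intercal J-\tfrac12\,y^\intercal\big(D^\intercal\Sigma^{-1}D+\Pi\big)y .$$

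So $J$ is a sufficient statistic and $\Delta=0$. Given $(X,Y)$, the mean of $J$ is $D^\intercal\Sigma^{-1}CX$, so (M) holds. ∎

For three scalar Gaussian variables $X,Y,Z$ with correlation coefficients $\varrho$, condition (ii) says that $\varrho_{YZ}$ lies between $0$ and $\varrho_{XY}\varrho_{XZ}$. On this whole interval the two-way capacity is

$$\frac12\log_2\frac{1-\varrho_{YZ}^2}{1-\varrho_{XY}^2}.$$

The endpoints are the familiar cases in which $Y$ is independent of $Z$, or $Y-X-Z$ is a Markov chain. Part (ii) is an evaluation of the bound of [13] at a suitable auxiliary variable.

## VI. Applications and examples

### A. The price of the Gaussian restriction

For $V_{a,\lambda}$, the unrestricted distillable key [9–11] and the bound of [7] are

$$K=h(a)-h(z),\qquad E^G_{F,2}=\log_2\frac{a+b}{z+1}.$$

The state is mixed and entangled exactly when $a>1$ and $0<\lambda<1$.

**Corollary 7.** *For $a>1$ and $0<\lambda<1$, the common value $K_*$ of the three rates in Definition 2 satisfies*

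$$K_*<\log_2\frac az<\min\{K,\ E^G_{F,2}\},\qquad K-K_*=\delta(a)-\delta(\nu_0).$$

*Proof.* By (3), $bz>a$. This is equivalent both to $\nu_0<z$ and to $a/z<(a+b)/(z+1)$. Also $z<a$. The claims now follow from (2) and the identities

$$K_*=\log_2\frac az+\delta(\nu_0)-\delta(z),\qquad K=\log_2\frac az+\delta(a)-\delta(z).\qquad∎$$

For these protocol classes, the gap found in [7] thus persists at every distance and every finite nonzero squeezing. Also, $E^G_{F,2}$ is not the two-way rate of any mixed entangled state in the family. At $\lambda=0.1$, the values in bits per copy are:

| Squeezing | $K_*$ | $K$ | $E^G_{F,2}$ |
|---|---|---|---|
| $a=1.25$ (3 dB) | 0.0278 | 0.0405 | 0.0321 |
| $a=5.05$ (10 dB) | 0.1172 | 0.1224 | 0.1934 |

Expanding (1) at fixed $a>1$ gives the rate at high loss:

$$K_*=\frac{\lambda}{2\ln2}\left[a-\frac1a-(a-1)^2\operatorname{artanh}\frac1a\right]+O(\lambda^2).$$

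At fixed $0<\lambda<1$ and large $a$, instead,

$$K_*=-\log_2(1-\lambda)-\frac76\cdot\frac{\lambda}{(1-\lambda)\,a\ln2}+O(a^{-2}).$$

The expansion of $K$ is the same with $1$ in place of $7/6$. To come equally close to the repeaterless bound [8], these Gaussian protocols thus need asymptotically $7/6$ times as many photons. This is about 0.67 dB of extra squeezing, whatever the distance.

### B. Squeezed states with arbitrary modulation

Lemma 3 does not require Alice's data to be Gaussian, so it also limits discrete constellations.

**Corollary 8.** *Let $0<\lambda<1$, $0<s\le1$ and $P>1-s$. Alice sends states with QCM $\operatorname{diag}(s,1/s)$, displaced along $x$ by $X_1,\dots,X_n$, through the pure loss channel. The displacements may have any joint law with $\sum_i\mathbb E X_i^2\le nP$. Eve receives the lost light. Bob homodynes $x$, possibly with trusted Gaussian detector noise, and two-way discussion follows. Then the largest achievable key rate is that of independent Gaussian modulation of variance $P$ with reverse reconciliation.*

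*Proof.* For Gaussian modulation,

$$\operatorname{Cov}(x_E,Y)=\sqrt{\lambda(1-\lambda)}\,(P+s-1)>0,$$

$$\operatorname{Cov}(x_E,Y|X)=\sqrt{\lambda(1-\lambda)}\,(s-1)\le0,$$

and $p_E$ is independent of $(X,Y)$. So Theorem 6(i) applies. Let $\omega$ denote the resulting Gaussian states of $YJ$ and $EF$. They are faithful, because Eve's single mode is mixed given $Y$.

Now use the same preparation of $F$ and the same beam splitter for an arbitrary modulation. Condition (M) concerns only the state conditioned on $X^n$, so it still holds. The first bound in (10) is

$$H(Y^n|J^n)+H(F^n|E^n)-nH(Y|X)-nH(F|Y).$$

The last two terms do not depend on the modulation. Monotonicity of the relative entropy gives

$$H(Y^n|J^n)\le\operatorname{Tr}\rho\,\big(\log_2\omega_J^{\otimes n}-\log_2\omega_{YJ}^{\otimes n}\big),$$

and similarly for $H(F^n|E^n)$. The logarithms are quadratic forms plus constants. The resulting bound is therefore an affine function of $\sum_i\mathbb E X_i^2$. Its slope is nonnegative, since the bound is nonnegative for arbitrarily strong modulations. Its value at $nP$ is $n$ times the Gaussian rate. ∎

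## VII. Conclusions

We have computed the Gaussian secret key of lossy two-mode squeezed states for one-way protocols from the lossy side, and for two-way protocols in which that side makes a fixed Gaussian measurement. In these settings, neither joint measurements nor any classical postprocessing improves on homodyne detection with reverse reconciliation. Two-way discussion fails to help because Bob's correlation with Eve changes sign when Alice's variables are given.

Two problems remain open. The first is whether (1) also holds for two-way protocols in which Bob's settings are adaptive or secret. Our proof does not cover them, because Eve's beam splitter is tuned to Bob's seed. The second is the exact rate in the presence of thermal noise held by Eve.

## Appendix A: Proof of Lemma 1

The outcome is $Y_q=q_B$ plus independent noise of variance $r$, where $r=t$ for $q=x$ and $r=1/t$ for $q=p$.

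(i) By the first matrix in (4), the regression coefficient of $q_E$ on $Y_q$ is $c/(b+r)$. By (3), the residual variance is

$$z-\frac{c^2}{b+r}=\frac{a+zr}{b+r}.$$

These give $m_q$ and $\sigma_q$. The number $\nu$ is the symplectic eigenvalue of Eve's conditional state, so $\nu\ge1$.

(ii) By the second matrix in (4), the coefficient given $W$ is

$$-\frac{c}{z+ar}=-\frac{b+r}{z+ar}\cdot\frac{c}{b+r}.$$

The residual variance is $(1+br)/(z+ar)$. This equals $1/\sigma_p$ for $q=x$ and $1/\sigma_x$ for $q=p$.

(iii) We have $\operatorname{Var}(Y_q)/\operatorname{Var}(Y_q|W)=a\theta_q$, so $I(W:Y)=\log_2(a/\nu)$. Also $I(Y:E)=h(z)-h(\nu)$.

(iv) Direct expansion, using (3), gives

$$1-\frac{\theta_p}{\theta_x}=\frac{(ab-z)(1-t^2)}{(a+zt)(b+t)},\qquad \frac{\mathbb E\,m_p^2}{\sigma_p}=\frac{c^2t}{z+at},$$

$$\frac{\nu_0^2}{\nu^2}-1=\frac{ab-z}{(a+zt)\,b}\cdot\frac{c^2t}{z+at}.$$

Since $ab\ge a\ge z$, the first expression is nonnegative. Inequality (7) follows from $(1-t^2)/(b+t)\le1/b$. ∎

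## References

[1] N. J. Cerf, M. Lévy and G. Van Assche, Phys. Rev. A **63**, 052311 (2001).

[2] F. Grosshans *et al.*, Nature **421**, 238 (2003).

[3] R. García-Patrón and N. J. Cerf, Phys. Rev. Lett. **97**, 190503 (2006); **102**, 130501 (2009).

[4] U. M. Maurer, IEEE Trans. Inf. Theory **39**, 733 (1993).

[5] C. Silberhorn, T. C. Ralph, N. Lütkenhaus and G. Leuchs, Phys. Rev. Lett. **89**, 167901 (2002).

[6] M. Navascués, J. Bae, J. I. Cirac, M. Lewenstein, A. Sanpera and A. Acín, Phys. Rev. Lett. **94**, 010502 (2005).

[7] L. Lami, L. Mišta, Jr. and G. Adesso, *Fundamental limitations to key distillation from Gaussian states with Gaussian operations*, arXiv:2010.15729.

[8] S. Pirandola, R. Laurenza, C. Ottaviani and L. Banchi, Nat. Commun. **8**, 15043 (2017).

[9] S. Pirandola, R. García-Patrón, S. L. Braunstein and S. Lloyd, Phys. Rev. Lett. **102**, 050503 (2009).

[10] S. Pirandola, *Energy-constrained two-way capacities of pure-loss and quantum-limited amplifier channels*, arXiv:2610.06832.

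[11] A. Falco, F. A. Mele, L. Lami and V. Giovannetti, *Energy-constrained two-way capacities of the pure-loss channel*, arXiv:2610.12365.

[12] G. Ortolano, S. Pirandola and L. Banchi, arXiv:2512.15502; H. K. Mishra and M. M. Wilde, arXiv:2610.18827.

[13] A. A. Gohari and V. Anantharam, IEEE Trans. Inf. Theory **56**, 3973 (2010).

[14] R. Renner and S. Wolf, in *EUROCRYPT 2003*, LNCS **2656**, 562.

[15] M. Christandl, A. Ekert, M. Horodecki, P. Horodecki, J. Oppenheim and R. Renner, in *TCC 2007*, LNCS **4392**, 456.

[16] A. Khisti and G. W. Wornell, IEEE Trans. Inf. Theory **56**, 5515 (2010).

[17] A. Serafini, *Quantum Continuous Variables* (CRC Press, 2017).

[18] A. Barchielli and G. Lupieri, Banach Center Publ. **73**, 65 (2006); M. E. Shirokov, Sb. Math. **207**, 724 (2016).

[19] A. Winter, Commun. Math. Phys. **347**, 291 (2016).

[20] I. Devetak and A. Winter, Proc. R. Soc. A **461**, 207 (2005). For infinite-dimensional side information, see F. Furrer, J. Åberg and R. Renner, Commun. Math. Phys. **306**, 165 (2011).

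[21] R. F. Werner and M. M. Wolf, Phys. Rev. Lett. **86**, 3658 (2001).

[22] R. Bhatia and T. Jain, J. Math. Phys. **56**, 112201 (2015).

[23] S. Watanabe and Y. Oohama, arXiv:1001.3705 and arXiv:1009.5760.

[24] R. Ahlswede and I. Csiszár, IEEE Trans. Inf. Theory **39**, 1121 (1993).
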